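# Conditional Weibull-type estimation under a fixed proportion of outliers

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a response of Weibull type whose tail coefficient $\theta$ depends on a random covariate. The sample contains a fixed, unknown proportion of outliers, which may dominate the tail. Their survival function is unrestricted in the response, but its $k$th derivatives in the covariate are uniformly bounded by $k!\{(a+o(1))\ln k\}^k$. The case $a=0$ includes outliers that are independent of the covariate or uniformly analytic in it. Under Hölder and second-order conditions, and for any proportion bounded away from one, we construct an estimator that attains the minimax rate of the uncontaminated problem wherever $\|\nabla\ln\theta\|$ is at least a given $g>\pi a/2$. The constant $\pi/2$ is sharp: for $g<\pi a/2$ the model is not identifiable. For $a=0$, and a second-order bound decreasing more slowly than $1/t$, we obtain the exact asymptotic minimax risk.

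**Keywords** Weibull-type distribution · Tail coefficient · Huber contamination · Identifiability · Quasi-analytic class · Minimax risk

## 1 Introduction

Outliers are especially troublesome in tail estimation, because they lie among the observations on which the estimate is based. In the contamination model of Huber (1964), a fixed proportion of the data comes from an unknown distribution. If that distribution has the heavier tail, then nearly all exceedances over a high threshold are outliers. A procedure that downweights atypical exceedances will therefore, in large samples, describe the outliers.

In this paper we ask when the tail of interest can nevertheless be recovered. We work with Weibull-type distributions, for which $-\ln\bar F$ is regularly varying with index $1/\theta$. For the estimation of the Weibull-tail coefficient $\theta$ we refer to Girard (2004) and Diebolt et al. (2008), and for lower bounds to Beirlant et al. (2006). Random covariates are treated by de Wet et al. (2016) and Gardes and Girard (2016). Goegebeur et al. (2015) introduced a robust estimator of the conditional coefficient $\theta(x)$, based on the density power divergence, and Gong and Ling (2018) studied robust M-estimators and their influence functions without covariates. To our knowledge, none of these estimators has been shown to be consistent under a fixed proportion of heavier-tailed outliers. In particular, the theorems of Goegebeur et al. (2015) concern uncontaminated samples. In their simulations with Weibull outliers, the distribution actually sampled has tail coefficient $3/4$ at every $x$, whatever the value of $\theta(x)$.

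We show that the covariate makes consistent estimation possible, in that design and much more generally. Where $\theta$ varies, the probability of exceeding a high threshold changes very fast with $x$. The contribution of the outliers can then be measured at nearby covariate values, where the tail of interest is negligible, and extrapolated back to $x$. Whether this works depends on the slope of $\ln\theta$ and on an index $a$ that measures how roughly the outlier distribution depends on $x$. Under the regularity conditions of Sect. 2, we prove the following for the class of models with $\|\nabla\ln\theta(x_0)\|\ge g$.

- If $g>\pi a/2$, then $\theta(x_0)$ can be estimated at the same rate as without outliers, even when the outliers are the majority.
- If $g<\pi a/2$, or if $g=0$, then $\theta(x_0)$ is not identifiable, however small the positive proportion of outliers.
- If $a=0<g$ and the second-order bound $B$ satisfies $tB(t)\to\infty$, then the minimax risk is asymptotic to $B(\frac12\ln n)$.

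Covariates have been used before to separate the components of a mixture. Kitamura and Laage (2018) identify mixtures of location models with non-parallel regression functions. Jochmans et al. (2017) combine tail restrictions with a covariate that affects only the mixing weights. Diakonikolas et al. (2026) exploit large covariate values in linear regression with contaminated responses. Here no location structure or exclusion restriction is imposed, the covariate is bounded, and the component of interest may be the minor one throughout the tail.

Our analytic tools are classical. The derivative bounds define the quasi-analytic class of Denjoy (1921), and the propagation of smallness in such classes is studied by Nazarov et al. (2004). We use a truncated form of the pseudoanalytic extension of Dyn'kin (1993), together with polynomial extrapolation in the spirit of Demanet and Townsend (2019). The factor $\pi/2$ is the one that governs analytic continuation along a strip (see Trefethen 2020). Quantiles of order $1-n^{-\kappa}$ were used for light tails by de Valk (2016).

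Section 2 contains the model, the estimator and the main results. Examples are given in Sect. 3, and Sect. 4 discusses limitations and open questions. All proofs are collected in the Appendix.

## 2 Construction and asymptotic properties

We observe $n$ independent pairs $(X_i,Y_i)$ distributed as $(X,Y)\in[0,1]^p\times\mathbb R_+$, with

$$S(y;x):=\mathbb P(Y>y\mid X=x)=\underbrace{(1-\varepsilon(x))\bar F(y;x)}_{=:R(y;x)}+\underbrace{\varepsilon(x)\bar G(y;x)}_{=:\psi(y;x)}. \tag{1}$$

The proportion $\varepsilon$ and the distributions $F$ and $G$ are unknown. The distribution of interest $F$ is of Weibull type, so that its quantile function $Q$ satisfies

$$V(t;x):=Q(1-e^{-t};x)=t^{\theta(x)}\ell(t;x),$$

with $\ell(\cdot;x)$ slowly varying. We write $H:=-\ln\bar F$, $\|\cdot\|$ for the Euclidean norm, and $\partial_v$ for the derivative in $x$ along $v$.

**Assumption ($\mathcal F$)** $X$ has a density $f$ with $0<f_0\le f\le f_1$ on $[0,1]^p$.

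**Assumption ($\mathcal R$)** For some $t_0\ge1$ and all $x$, $t\ge t_0$ and $\lambda\ge1$,

$$\left|\ln\frac{\ell(\lambda t;x)}{\ell(t;x)}\right|\le B(t)\ln\lambda,$$

where $B:[1,\infty)\to(0,\infty)$ is non-increasing, tends to zero and is regularly varying with index $\rho\le0$.

This is the usual second-order condition in the form of a bound.

**Assumption ($\mathcal H$)** The function $\theta$ is differentiable, $0<\theta_{\min}\le\theta\le\theta_{\max}$, $\|\nabla\theta\|\le M$ and $|\ln\ell(t_0;\cdot)|\le M$. The functions $\nabla\theta$, $\varepsilon$ and $\ln\ell(t;\cdot)$, $t\ge t_0$, are Hölder continuous with constant $M$ and exponent $\eta\in(0,1]$.

**Assumption ($\mathcal G$)** We have $0\le\varepsilon\le\bar\varepsilon<1$. For $y\ge y_0$, the function $\psi(y;\cdot)$ is infinitely differentiable and

$$|\partial_v^k\psi(y;x)|\le k!\,A_k^k\quad\text{for all }k\ge1,\ x\in[0,1]^p,\ \|v\|=1,$$

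where $A_k>0$ and $A_k/\ln k\to a\in[0,\infty]$.

Assumption ($\mathcal G$) does not restrict the tail of $G$ or its regularity in $y$. Bounded $A_k$, that is, uniform analyticity, gives $a=0$. The non-analytic Gevrey classes have $a=\infty$.

These four assumptions are in force in Lemmas 1–3, Theorem 1 and Corollary 1. Constants $C$, the terms $O(\cdot)$ and $o(\cdot)$, and the words "for large $n$" are uniform over all models that satisfy them with given constants, $B$ and $(A_k)$. We put

$$L:=\ln n,\qquad\Lambda:=\ln\ln n.$$

The first lemma describes how the tail of interest changes with the covariate.

**Lemma 1** *Let $0<c_1<c_2$ and $K>0$. Uniformly in $t\in[c_1L,c_2L]$ and $\|x'-x\|\le K/\Lambda$,*

$$\ln\frac{H(V(t;x);x')}{t}=-\Lambda\,(x'-x)\cdot\nabla\ln\theta(x)+o(1).$$

*The left-hand side is also $O(\Lambda\|x'-x\|^\eta)$.*

Thus, if $\bar F(y;x)=n^{-\kappa}$ and $\|\nabla\ln\theta(x)\|=g$, a step of length $s/\Lambda$ against the gradient reduces this probability to $n^{-\kappa e^{gs}+o(1)}$. The construction exploits this in three steps.

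First, we estimate $S$. Fix an integer $q\ge1$, put $\gamma:=q/(2q+p)$, and divide $[0,1]^p$ into cubes of side $h:=1/\lceil n^{1/(2q+p)}\rceil$. On each cube, let $\widehat S(y;\cdot)$ be the least squares polynomial of degree less than $q$ fitted to the indicators $\mathbb 1_{\{Y_i>y\}}$. Thresholds are taken in the grid $\mathcal Y_n:=\{e^{j/n}:j=0,\dots,\lfloor nL\rfloor\}$.

**Lemma 2** *Let $\delta_0:=\eta/(4q+2p)$. For large $n$ there is an event $E_n$, of probability at least $1-1/n$, with the following property. For each $c_1>0$ and large $n$, we have on $E_n$*

$$|\widehat S(y;x)-S(y;x)|\le n^{-\delta_0}R(y;x)+Cn^{-\gamma}\sqrt L$$

*for all $x$ and all $y\in\mathcal Y_n$ with $H(y;x)\ge c_1L$.*

Second, we remove $\psi$. Fix $0<r_1<r_2<1$ and $w,\mu>0$, and let

$$s(z):=\frac{4w}{\pi}(\operatorname{artanh}z+\operatorname{artanh}r_2).$$

This function maps the unit disc onto the strip $|\operatorname{Im}\zeta|<w$, and $s(-r_2)=0$. With $m:=\lceil\mu L\rceil$, define for $j=1,\dots,m$

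$$z_j:=r_1\cos\frac{(2j-1)\pi}{2m},\qquad s_j:=s(z_j),\qquad\omega_j:=\prod_{i\ne j}\frac{-r_2-z_i}{z_j-z_i}.$$

The $s_j$ lie between $s_-:=s(-r_1)>0$ and $s_+:=s(r_1)$. For a unit vector $v$, put

$$T_n(y;x,v):=\widehat S(y;x)-\sum_{j=1}^m\omega_j\,\widehat S(y;x+s_jv/\Lambda). \tag{2}$$

Fix a sequence $l_n\to0$ with $\Lambda l_n\to\infty$. Let $\mathcal X_n:=[l_n,1-l_n]^p$ and $b:=\operatorname{arcosh}(r_2/r_1)$.

**Lemma 3** *We have $\sum_j|\omega_j|\le Cn^{b\mu}$. If $aw<1$ and $0<c<\ln(1/r_2)$, then for large $n$ and all $x\in\mathcal X_n$, $y\ge y_0$ and $\|v\|=1$,*

$$\Big|\psi(y;x)-\sum_{j=1}^m\omega_j\,\psi(y;x+s_jv/\Lambda)\Big|\le Cn^{-c\mu}.$$

We will use $T_n$ to estimate values of $R$ between $n^{-\lambda\kappa}$ and $n^{-\kappa}$, where $\kappa>0$ and $\lambda>1$. Given a lower bound $g$ for $\|\nabla\ln\theta\|$, we require

$$aw<1\quad\text{and}\quad\lambda\kappa<\min\{\mu\ln(1/r_2),\ \gamma-b\mu,\ \kappa e^{gs_-}-b\mu\}. \tag{3}$$

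The three terms in the minimum control the extrapolation error, the sampling error, and the contribution of $R$ at the points $x+s_jv/\Lambda$.

**Lemma 4** *If $g>\pi a/2$, then for any $\gamma>0$ the other tuning constants can be chosen to satisfy (3). If $a=0<g$, then for any $\kappa\in(0,1/2)$ the other tuning constants, including $q$, can be chosen to satisfy (3).*

Third, we invert $T_n$ and choose the direction $v$ from the data. Let

$$\widehat V(t;x,v):=\max\{y\in\mathcal Y_n:T_n(y;x,v)\ge e^{-t}\},\qquad\widetilde V(x):=\max_{v\in\mathcal V_n}\widehat V(\kappa L;x,v),$$

where $\max\emptyset:=1$ and $\mathcal V_n$ is a finite $1/L$-net of the unit sphere. Let $\widehat v(x)$ be the unit vector opposite to

$$\widehat d(x):=\big(\ln\widetilde V(x+l_ne_k)-\ln\widetilde V(x)\big)_{k=1,\dots,p},$$

where $e_1,\dots,e_p$ is the standard basis. With $\widehat V(t;x):=\widehat V(t;x,\widehat v(x))$, our estimator is

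$$\widehat\theta_n(x):=\frac1{\ln\lambda}\ln\frac{\widehat V(\lambda\kappa L;x)}{\widehat V(\kappa L;x)}.$$

The unknown factor $1-\varepsilon(x)$ causes an error of order $1/L$, which a third level removes. For $\tau_j:=\kappa\lambda^{j/2}L$ and $u\in[\ln(1-\bar\varepsilon),0]$, put

$$\widehat\theta^{(j)}(u):=\frac{\ln\{\widehat V(\tau_j;x)/\widehat V(\tau_{j-1};x)\}}{\ln\{(\tau_j+u)/(\tau_{j-1}+u)\}},\qquad j=1,2.$$

Let $\widehat\theta_n^*(x):=\widehat\theta^{(1)}(\widehat u)$, where $\widehat u$ minimizes $|\widehat\theta^{(1)}-\widehat\theta^{(2)}|$. Both estimators are projected on $[\theta_{\min},\theta_{\max}]$, and are set to $\theta_{\min}$ when undefined.

**Theorem 1** *Assume ($\mathcal F$), ($\mathcal R$), ($\mathcal H$) and ($\mathcal G$). Let $g>\pi a/2$ and let the tuning constants satisfy (3). For large $n$, with probability at least $1-1/n$, the following hold simultaneously for all $x$ in*

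$$D_n(g):=\{x\in[2l_n,1-2l_n]^p:\|\nabla\ln\theta(x)\|\ge g\}.$$

*(i) $|\widehat\theta_n(x)-\theta(x)|\le(1+o(1))B(\kappa L)+C/L$.*

*(ii) $|\widehat\theta^*_n(x)-\theta(x)|\le CB(L)$.*

*(iii) For all $t\ge\kappa L$, the estimator $\widehat Q:=\widehat V(\kappa L;x)\{t/(\kappa L)\}^{\widehat\theta_n(x)}$ satisfies*

$$\left|\ln\frac{\widehat Q}{Q(1-e^{-t};x)}\right|\le C\Big(B(L)+\frac1L\Big)\Big(1+\ln\frac t{\kappa L}\Big).$$

By (iii), the quantiles of $F$ of order $1-n^{-c}$ are estimated with vanishing relative error for every fixed $c\ge\kappa$. When $a=0$, the stationary points of $\theta$ and the boundary of the cube can also be reached.

**Corollary 1** *Assume ($\mathcal F$), ($\mathcal R$), ($\mathcal H$) and ($\mathcal G$) with $a=0$. There is an estimator $\check\theta_n$, depending only on the constants in these assumptions, such that*

$$\sup_{x\in[0,1]^p}|\check\theta_n(x)-\theta(x)|\xrightarrow{\mathbb P}0$$

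*whenever there is no open ball on which $\theta$ is constant.*

We now show that the condition $g>\pi a/2$ cannot be improved. The reason is that conditional Weibull distributions themselves satisfy ($\mathcal G$), with the matching value of $a$.

**Lemma 5** *Let $\bar G(y;x)=\exp\{-(y/\sigma(x))^{1/\theta_G(x)}\}$, where $\sigma$ and $\theta_G$ are positive and real analytic near $[0,1]^p$. Let $a'>(2/\pi)\max\|\nabla\ln\theta_G\|$. There is a $k_0$ such that*

$$|\partial_v^k\bar G(y;x)|\le k!\,(a'\ln k)^k$$

*for all $k\ge k_0$, $y\ge\max\sigma$, $x\in[0,1]^p$ and $\|v\|=1$. For each fixed $k$, $\sup_{x,v}|\partial_v^k\bar G(y;x)|$ is bounded on $y\ge\max\sigma$ and tends to zero as $y\to\infty$.*

Fix $x_0\in(0,1)^p$ and $g\ge0$. Let $\mathcal P(g)$ be the class of all models $(f,\varepsilon,F,G)$ that satisfy the four assumptions and $\|\nabla\ln\theta(x_0)\|\ge g$. Its minimax risk is

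$$\mathfrak R_n(g):=\inf_{\widehat\theta}\sup_{\mathcal P(g)}\mathbb E|\widehat\theta-\theta(x_0)|,$$

the infimum being over all estimators. To exclude degenerate classes, we suppose that

$$f_0\le1\le f_1,\qquad\theta_{\min}<1,\qquad\theta_{\max}>e^g,\qquad M>(g+g^2)e^g. \tag{4}$$

**Theorem 2** *Assume (4) and $\bar\varepsilon>0$. If $g<\pi a/2$, or if $g=0$, then $\mathcal P(g)$ contains two models with the same distribution of $(X,Y)$ whose tail coefficients differ at every $x$. In particular, $\inf_n\mathfrak R_n(g)>0$.*

**Theorem 3** *Assume (4) and $g>\pi a/2$.*

*(i) For every $\bar\varepsilon\in[0,1)$,*

$$1\le\liminf_{n\to\infty}\frac{\mathfrak R_n(g)}{B(\ln n)}\le\limsup_{n\to\infty}\frac{\mathfrak R_n(g)}{B(\ln n)}<\infty.$$

*(ii) If $a=0$, $\bar\varepsilon\in(0,1)$ and $tB(t)\to\infty$, then*

$$\mathfrak R_n(g)\sim B\big(\tfrac12\ln n\big)\sim2^{|\rho|}B(\ln n).$$

Part (i) includes $\bar\varepsilon=0$, so above the threshold the outliers do not change the minimax rate. In the setting of (ii), they increase the asymptotic risk by a factor of at most $2^{|\rho|}\le2$, and the limit depends neither on $\bar\varepsilon$ nor on the dimension $p$. Theorem 2 with $a=\infty$ shows that smoothness of finite order, or of non-analytic Gevrey type, cannot replace the condition $a<\infty$.

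## 3 Examples

In the following four situations, $\varepsilon$ is constant and ($\mathcal G$) holds.

- *Outliers independent of the covariate.* Any $G$ that does not depend on $x$ is allowed, with $a=0$. This includes mismatched records, for which $G$ is the marginal distribution of the response.
- *Analytic regression models.* Suppose that for $y\ge y_0$ the functions $\bar G(y;\cdot)$ extend holomorphically to a common complex neighborhood of the cube, with a common bound. Cauchy's inequalities then give bounded $A_k$, so $a=0$. An example is the Pareto tail $(y/\sigma(x))^{-\alpha(x)}$ with $\sigma$ and $\alpha$ positive and analytic.
- *Blurred covariates.* Let $\bar G(y;x)=\int\bar G_0(y;x')\phi(x'-x)\,dx'$, where $\phi$ is a Gaussian density and $G_0$ is any conditional distribution given $x'\in\mathbb R^p$. Then $\bar G(y;\cdot)$ is entire and uniformly bounded on $\|\operatorname{Im}x\|\le1$, so $a=0$.
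- *Weibull outliers.* The distribution in Lemma 5 satisfies ($\mathcal G$) with $a=(2/\pi)\max\|\nabla\ln\theta_G\|$. The condition of Theorem 1 becomes $g>\max\|\nabla\ln\theta_G\|$. A tail hidden under a heavier Weibull tail can thus be recovered when its coefficient varies faster on the logarithmic scale.

Consider now the strict Weibull design of Goegebeur et al. (2015, Sect. 3). There $X$ is uniform on $[0,1]$, $\ell\equiv1$, and $\theta$ is analytic, non-constant and at most $0.605$. Beyond a point $y_c(x)$ proportional to $(\ln20)^{\theta(x)}$, the outliers have survival function $\exp\{-(y/y_c(x))^{4/3}\}$ or $(y/y_c(x))^{-4}$. In the first case $-\ln S(y;x)\sim(y/y_c(x))^{4/3}$, so any estimator that is consistent for the tail coefficient of the sampled distribution converges to $3/4$. In the second case $S$ is not of Weibull type. Both cases have $a=0$, so Corollary 1 recovers the whole function $\theta$, for every constant $\varepsilon<1$.

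Theorem 1 also tolerates some outliers with no structure at all. Suppose that up to $n^{1-\alpha}$ responses, $\alpha>0$, are replaced by arbitrary values. By (8) below, $\widehat S$ changes by at most $Cn^{-\alpha}h^{-p}$ on $E_n$. The theorem therefore remains true if $\gamma$ in (3) is replaced by $\min\{\gamma,\alpha-p/(2q+p)\}$, which is positive for large $q$.

Finally, Theorem 1 has no analogue for Pareto-type tails under ($\mathcal G$). In an equal mixture of two Pareto distributions with analytic indices, either component can be regarded as the contamination, with $a=0$, however steep the indices are.

## 4 Conclusion and future work

We have shown that a varying Weibull-tail coefficient can be estimated under a fixed proportion of outliers, provided that their distribution depends regularly enough on the covariate. The threshold $\|\nabla\ln\theta\|=\pi a/2$ separates non-identifiability from estimation at the uncontaminated rate.

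The results are asymptotic. The construction works on neighborhoods of size $1/\ln\ln n$, and we make no claim about its accuracy at moderate sample sizes. Its tuning constants depend on $g$ and $a$, and a data-driven choice remains to be found. We have not treated the boundary case $g=\pi a/2>0$, the exact constant for $a>0$, or the rate at stationary points of $\theta$.

## Appendix

By ($\mathcal R$), for $t'\ge t\ge t_0$,

$$\left|\ln\frac{V(t';x)}{V(t;x)}-\theta(x)\ln\frac{t'}t\right|\le B(t)\ln\frac{t'}t. \tag{5}$$

Hence, on a half-line common to all models, $V(\cdot;x)$ is continuous and increases strictly to infinity, with inverse $H(\cdot;x)$. Since $B\to0$ and $|\ln\ell(t_0;\cdot)|\le M$, we also have, uniformly,

$$\ln V(t;x)=(\theta(x)+o(1))\ln t,\qquad t\to\infty. \tag{6}$$

### Proof of Lemma 1

By ($\mathcal H$),

$$\Delta:=\ln V(t;x')-\ln V(t;x)=(\theta(x')-\theta(x))\ln t+O(\|x'-x\|^\eta).$$

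Since $\ln t=\Lambda+O(1)$, this gives

$$\Delta=\Lambda(x'-x)\cdot\nabla\theta(x)+o(1)\quad\text{and}\quad\Delta=O(\Lambda\|x'-x\|^\eta). \tag{7}$$

In particular, $\Delta$ is bounded. By (5), the difference quotients of $u\mapsto\ln V(e^u;x')$ on $u\ge\Lambda/2$ are within $B(\sqrt L)$ of $\theta(x')$. There is therefore a $t'$ with $V(t';x')=V(t;x)$ and $\ln(t'/t)=-\Delta/(\theta(x)+o(1))$. As $H(V(t;x);x')=t'$, both claims follow from (7). □

### Proof of Lemma 2

For a cube $I$ with lower corner $x_I$, let $U(x)$ be the vector of monomials of degree less than $q$ in $(x-x_I)/h$. Define

$$\Gamma_I:=\frac1{nh^p}\sum_{X_i\in I}U(X_i)U(X_i)^\top,\qquad Z_I(y):=\frac1{nh^p}\sum_{X_i\in I}U(X_i)\{\mathbb 1_{\{Y_i>y\}}-S(y;X_i)\}.$$

By ($\mathcal F$), the smallest eigenvalue of $\mathbb E\Gamma_I$ is bounded away from zero. Each entry of $\Gamma_I$ is an average of $n$ independent variables bounded by $h^{-p}$, with variance at most $f_1h^{-p}$. Moreover, $nh^p$ is of order $n^{2\gamma}$. By Bernstein's inequality and a union bound, with probability at least $1-1/(2n)$ every cube satisfies $\|\Gamma_I^{-1}\|\le C$ and contains at most $2f_1nh^p$ observations.

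Given such a design, Hoeffding's inequality and a union bound over the $O(n^3)$ pairs $(I,y)$, $y\in\mathcal Y_n$, show that

$$\max_{I,y}\|Z_I(y)\|\le Cn^{-\gamma}\sqrt L$$

with conditional probability at least $1-1/(2n)$. Let $E_n$ be the event on which all these bounds hold.

For $x\in I$ we have $\widehat S(y;x)=\sum_{X_i\in I}W_i(x)\mathbb 1_{\{Y_i>y\}}$, with $W_i(x):=U(x)^\top\Gamma_I^{-1}U(X_i)/(nh^p)$. These weights reproduce polynomials of degree less than $q$, and on $E_n$

$$|W_i(x)|\le\frac C{nh^p},\qquad\sum_{X_i\in I}|W_i(x)|\le C. \tag{8}$$

The stochastic part of $\widehat S-S$ is $U(x)^\top\Gamma_I^{-1}Z_I(y)=O(n^{-\gamma}\sqrt L)$.

It remains to bound the bias. Suppose $H(y;x)\ge c_1L$, where we may assume $c_1<1$. By (6), $y\ge y_0$ for large $n$. Taylor's formula, ($\mathcal G$) and (8) show that $\psi$ contributes $O(h^q)=O(n^{-\gamma})$. The contribution of $R$ is at most $C\sup_{x'\in I}|R(y;x')-R(y;x)|$, and we distinguish two cases.

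If $H(y;x)\le L$, the last claim of Lemma 1 gives $|H(y;x')-H(y;x)|\le CL\Lambda h^\eta$. Also $(1-\varepsilon(x'))/(1-\varepsilon(x))=1+O(h^\eta)$. The contribution is thus at most $CL\Lambda h^\eta R(y;x)\le n^{-\delta_0}R(y;x)$.

If $H(y;x)>L$, the same claim gives $H(y;x')\ge H(V(L;x);x')\ge L-1$ on $I$, and the contribution is $O(1/n)$. □

### Proof of Lemma 3

Let $P$ be the polynomial equal to $\cos(m\arccos(z/r_1))$ on $[-r_1,r_1]$. Its zeros are the $z_j$, and

$$\omega_j=\frac{P(-r_2)}{(-r_2-z_j)P'(z_j)},\qquad|P(-r_2)|=\cosh(mb),\qquad|P'(z_j)|\ge\frac m{r_1}.$$

Hence $\sum_j|\omega_j|\le r_1e^{mb}/(r_2-r_1)\le Cn^{b\mu}$.

Put $r:=r_2e^c\in(r_2,1)$. If $\Phi$ is holomorphic near the disc $|z|\le r$, the residue theorem gives

$$\Phi(-r_2)-\sum_j\omega_j\Phi(z_j)=\frac1{2\pi i}\oint_{|z|=r}\frac{P(-r_2)}{P(z)}\,\frac{\Phi(z)}{z+r_2}\,dz.$$

The zeros are symmetric about the origin, so for $|z|=r$

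$$\left|\frac{P(-r_2)}{P(z)}\right|^2=\prod_j\frac{r_2^2-z_j^2}{|z^2-z_j^2|}\le\prod_j\frac{r_2^2-z_j^2}{r^2-z_j^2}\le\Big(\frac{r_2}r\Big)^{2m}.$$

Therefore

$$\Big|\Phi(-r_2)-\sum_j\omega_j\Phi(z_j)\Big|\le Cn^{-c\mu}\max_{|z|=r}|\Phi(z)|. \tag{9}$$

Next we approximate $\psi$ by a holomorphic function. The image of $|z|\le r$ under $s$ is a compact subset of a fixed rectangle $\Omega=\{\xi+iu:|\xi|<\xi_0,\ |u|<w\}$. Since $\Lambda l_n\to\infty$, the function $\varphi(\xi):=\psi(y;x+\xi v/\Lambda)$ is defined on $|\xi|\le\xi_0$ for large $n$.

Let $N:=\lceil L\Lambda\rceil$. As $\ln(N+1)\sim\Lambda$, we have $\max_{k\le N+1}A_k\le(a+o(1))\Lambda$. Fix $\vartheta\in(aw,1)$. For large $n$, ($\mathcal G$) and $|\varphi|\le1$ yield

$$\frac{w^k|\varphi^{(k)}|}{k!}\le\vartheta^k,\qquad0\le k\le N+1.$$

On the closure of $\Omega$, define

$$\Psi(\xi+iu):=\sum_{k=0}^N\varphi^{(k)}(\xi)\frac{(iu)^k}{k!}.$$

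Then $\Psi=\varphi$ on the real axis and $|\Psi|\le1/(1-\vartheta)$. With $\bar\partial:=\frac12(\partial_\xi+i\partial_u)$, the sum telescopes to give

$$\bar\partial\Psi=\frac12\varphi^{(N+1)}(\xi)\frac{(iu)^N}{N!},\qquad|\bar\partial\Psi|\le\frac{(N+1)\vartheta^{N+1}}{2w}.$$

By the Cauchy–Pompeiu formula, $\Psi=\Psi_0+\Psi_1$ in $\Omega$, where $\Psi_0$ is holomorphic and

$$\Psi_1(\zeta)=\frac1\pi\iint_\Omega\frac{\bar\partial\Psi(\xi+iu)}{\zeta-\xi-iu}\,d\xi\,du.$$

Thus $\sup_\Omega|\Psi_1|\le CN\vartheta^N$, which is smaller than every power of $1/n$ because $N/L\to\infty$. In particular, $|\Psi_0|\le C$. Applying (9) to $\Phi=\Psi_0\circ s$, we obtain

$$\Big|\varphi(0)-\sum_j\omega_j\varphi(s_j)\Big|\le Cn^{-c\mu}+Cn^{b\mu}N\vartheta^N\le Cn^{-c\mu}.\qquad\square$$

### Proof of Lemma 4

Let $g>\pi a/2$. Choose $w$ with $aw<1$ and $\beta:=2gw/\pi>1$. For $d\in(0,1/2)$, take $r_1=1/2$, $r_2=1-d$, $\lambda=2$ and $\mu=2\kappa/d$. Then $\mu\ln(1/r_2)>2\kappa$, $b\le\operatorname{arcosh}2<2$ and

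$$e^{gs_-}=\Big(\frac{1+r_2}{1-r_2}\cdot\frac{1-r_1}{1+r_1}\Big)^\beta\ge(3d)^{-\beta}.$$

Since $\beta>1$, we can fix $d$ so small that $(3d)^{-\beta}-4/d>2$. Then $\kappa e^{gs_-}-b\mu>2\kappa$. Finally, $\gamma-b\mu>2\kappa$ as soon as $\kappa<\gamma/(2+4/d)$.

Now let $a=0<g$ and $\kappa<1/2$. Choose $q$ and $\lambda>1$ with $\lambda\kappa<\gamma$. Take $\mu=1$ and $r_2=1/2$, so that $\mu\ln(1/r_2)>1/2>\lambda\kappa$. Take $r_1$ so close to $r_2$ that $b<\gamma-\lambda\kappa$. Since $s_-$ is proportional to $w$, and $aw<1$ holds for all $w$, we can take $w$ so large that $\kappa e^{gs_-}>\gamma$. □

### Proof of Theorem 1

We work on $E_n$, with $n$ large. By (3), we can fix $0<\delta<\min\{\kappa,g,\delta_0\}$ such that

$$\lambda\kappa+2\delta<\min\{\mu\ln(1/r_2),\ \gamma-b\mu,\ (\kappa-\delta)e^{(g-\delta)s_-}-b\mu\}. \tag{10}$$

Call a unit vector $v$ *admissible* at $x$ if $-v\cdot\nabla\ln\theta(x)\ge g-\delta$.

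*Step 1: the statistic $T_n$.* Let $x\in\mathcal X_n$, $y\in\mathcal Y_n$, $\|v\|=1$ and $x_j:=x+s_jv/\Lambda$. Suppose that $H(y;x)\ge c_1L$ for a fixed $c_1>0$. Then $y\ge V(c_1L;x)$, and Lemma 1 gives

$$H(y;x_j)\ge c_1L\exp\{-s_j\,v\cdot\nabla\ln\theta(x)+o(1)\}. \tag{11}$$

The exponent is bounded, so Lemma 2 applies at $x$ and at every $x_j$. Combining it with Lemma 3 and (10), we get

$$|T_n(y;x,v)-R(y;x)|\le n^{-\delta_0}R(y;x)+Cn^{b\mu}\max_je^{-H(y;x_j)}+Cn^{-\lambda\kappa-2\delta}.$$

We use this bound twice. For $c_1=c_*:=2\exp(s_+M/\theta_{\min})$, (11) gives $H(y;x_j)\ge L$. Hence, for every $v$,

$$|T_n(y;x,v)|\le n^{-\lambda\kappa-\delta}\quad\text{if }H(y;x)\ge c_*L. \tag{12}$$

For $c_1=\kappa-\delta$ and admissible $v$, (10) and (11) give

$$|T_n(y;x,v)-R(y;x)|\le n^{-\delta}\{R(y;x)+n^{-\lambda\kappa}\}\quad\text{if }H(y;x)\ge(\kappa-\delta)L. \tag{13}$$

*Step 2: inversion.* Let $v$ be admissible at $x\in\mathcal X_n$, and let $t\in[\kappa L,\lambda\kappa L]$. Put $u_0:=\ln(1-\varepsilon(x))$ and $\nu_n:=n^{-\delta/2}$.

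If $y\in\mathcal Y_n$ and $y\ge V(t+u_0+\nu_n;x)$, then $R(y;x)\le e^{-t-\nu_n}$. By (13),

$$T_n(y;x,v)\le e^{-t}(e^{-\nu_n}+2n^{-\delta})<e^{-t}.$$

On the other hand, consider the interval from $V(t+u_0-2\nu_n;x)$ to $V(t+u_0-\nu_n;x)$. By (5) and (6), it lies in $[1,n]$ and has logarithmic length at least $\nu_n/(CL)>1/n$. It therefore contains a point $y\in\mathcal Y_n$. At this point $R(y;x)\ge e^{-t+\nu_n}$, and (13) gives

$$T_n(y;x,v)\ge e^{-t}\{e^{\nu_n}(1-n^{-\delta})-n^{-\delta}\}\ge e^{-t}.$$

We conclude that

$$\widehat V(t;x,v)=V(t';x)\quad\text{for some }t'\text{ with }|t'-t-u_0|\le2\nu_n. \tag{14}$$

*Step 3: the direction.* By (12),

$$\widetilde V(x)\le V(c_*L;x)\quad\text{for all }x\in\mathcal X_n. \tag{15}$$

If moreover $\|\nabla\ln\theta(x)\|\ge g-\delta/2$, then $\mathcal V_n$ contains an admissible direction, and (14) gives $\widetilde V(x)\ge V(\kappa L/2;x)$. For such $x$, (5) yields

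$$\ln\widetilde V(x)=\theta(x)\Lambda+\ln\ell(L;x)+O(1). \tag{16}$$

Let $x\in D_n(g)$. By ($\mathcal H$), (16) applies at $x$ and at each $x+l_ne_k$. Since $\Lambda l_n\to\infty$, we obtain

$$\widehat d(x)=\Lambda l_n\{\nabla\theta(x)+o(1)\}.$$

As $\|\nabla\theta(x)\|\ge g\theta_{\min}$, the direction $\widehat v(x)$ is admissible. Statement (14) holds on $E_n$ for all admissible directions at once, so it applies to $\widehat V(t;x)$.

*Step 4: the estimators.* Let $t_1<t_2$ be two of the levels $\tau_0,\tau_1,\tau_2$. By regular variation, $\nu_n=o(B(L))$ and $B(t_1+O(1))\sim B(t_1)$. Hence (5) and (14) give

$$\left|\ln\frac{\widehat V(t_2;x)}{\widehat V(t_1;x)}-\theta(x)\ln\frac{t_2+u_0}{t_1+u_0}\right|\le(1+o(1))B(t_1)\ln\frac{t_2}{t_1}. \tag{17}$$

For $t_1=\kappa L$ and $t_2=\lambda\kappa L$, the logarithm multiplying $\theta(x)$ equals $\ln\lambda+O(1/L)$. This proves (i), since projection on $[\theta_{\min},\theta_{\max}]$ cannot increase the error.

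For (ii), let $d_j(u):=\ln\{(\tau_j+u)/(\tau_{j-1}+u)\}$. Uniformly in $u\in[\ln(1-\bar\varepsilon),0]$, we have $d_j(u)\to\frac12\ln\lambda$ and $d_j'(u)\sim-(\sqrt\lambda-1)/\tau_j$. By (17) and the mean value theorem,

$$\widehat\theta^{(j)}(u)-\theta(x)=\frac{2(\sqrt\lambda-1)\theta(x)}{\ln\lambda}\,\frac{u-u_0}{\tau_j}\,(1+o(1))+O(B(L)). \tag{18}$$

The difference $\widehat\theta^{(1)}-\widehat\theta^{(2)}$ is thus $O(B(L))$ at $u_0$, and hence also at $\widehat u$. Since $\tau_2/\tau_1=\sqrt\lambda>1$, subtracting the two equations (18) shows that $|\widehat u-u_0|/L=O(B(L))$. Inserting this in (18) proves (ii).

For (iii), (5) bounds the left-hand side by

$$\left|\ln\frac{\widehat V(\kappa L;x)}{V(\kappa L;x)}\right|+\{|\widehat\theta_n(x)-\theta(x)|+B(\kappa L)\}\ln\frac t{\kappa L}.$$

The first term is $O(1/L)$ by (14), and (i) bounds the second. □

### Proof of Corollary 1

For each integer $j\ge1$, choose tuning constants for $g=1/j$ by Lemma 4, and put $\widetilde\theta_j:=\Lambda^{-1}\ln\widetilde V$. By (6), (15) and (16), there are integers $n_1<n_2<\cdots$ such that for $n\ge n_j$, with probability at least $1-1/n$,

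$$\widetilde\theta_j\le\theta+1/j\ \text{ on }\mathcal X_n,\qquad\widetilde\theta_j\ge\theta-1/j\ \text{ on }D_n(1/j).$$

For $n_j\le n<n_{j+1}$, define

$$\check\theta_n(x):=\max_{x'\in\mathcal X_n\cap n^{-1}\mathbb Z^p}\{\widetilde\theta_j(x')-M\|x-x'\|\}.$$

Since $\theta$ is $M$-Lipschitz, on the same event and for all $x$,

$$-\frac1j-2M\operatorname{dist}\big(x,D_n(1/j)\cap n^{-1}\mathbb Z^p\big)\le\check\theta_n(x)-\theta(x)\le\frac1j.$$

By hypothesis, the open set $\{x\in(0,1)^p:\nabla\theta(x)\ne0\}$ is dense. For each $r>0$ it contains a finite $r$-net of the cube, and a fixed neighborhood of this net lies in $D_n(1/j)$ for large $n$. The distance above therefore tends to zero uniformly in $x$. □

### Proof of Lemma 5

Put $J:=(y/\sigma(x))^{1/\theta_G(x)}\ge1$. Then $\bar G(y;x+zv)=\exp\{-Je^{u(z)}\}$, where

$$u(z):=\Big\{\frac{\theta_G(x)}{\theta_G(x+zv)}-1\Big\}\ln J+\frac{\ln\sigma(x)-\ln\sigma(x+zv)}{\theta_G(x+zv)}.$$

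Choose $g'>\max\|\nabla\ln\theta_G\|$ and $\delta>0$ with $(1+\delta)g'<\pi a'/2$. By analyticity and compactness, there is a $C_0\ge1$, independent of $x$, $v$ and $y$, such that $u$ is holomorphic near the disc $|z|\le1/C_0$ and satisfies there

$$|u(z)|\le|z|(g'\ln J+C_0).$$

On the circle $|z|=1/(g'\ln J+C_0)$ we have $|u|\le1$, so $\operatorname{Re}e^u\ge e^{-1}\cos1>1/6$. Cauchy's inequality gives

$$|\partial_v^k\bar G(y;x)|\le k!\,(g'\ln J+C_0)^ke^{-J/6}.$$

This proves the claims for fixed $k$. For $J>k^{1+\delta}$ and large $k$, the right-hand side is at most $k!$, which gives the required bound in that range.

If $J\le k^{1+\delta}$, we use the circle $|z|=1/(a'\ln k)$. For large $k$ we have $|u|\le\pi/2$ on it. Hence $\operatorname{Re}e^u\ge0$ and $|\bar G|\le1$, and Cauchy's inequality gives the bound $k!(a'\ln k)^k$. □

### Proof of Theorem 2

Take $f\equiv1$, $\varepsilon\equiv\bar\varepsilon$ and $\theta_*(x):=\exp(g\,x\cdot e_1)$. Then $1\le\theta_*\le e^g$ and $\|\nabla\ln\theta_*\|=g$. For $y_1>1$ and $\tau>0$, let $k(y):=y$ if $y\le y_1$, and $k(y):=y_1(y/y_1)^{1/(1+\tau)}$ otherwise. Define

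$$\bar F_1(y;x):=\exp\{-y^{1/\theta_*(x)}\},\qquad\bar F_2(y;x):=\bar F_1(k(y);x).$$

Put $\bar G_1=\bar G_2:=1$ for $y<y_1$, and

$$\bar G_1:=\frac{1-\bar\varepsilon}{\bar\varepsilon}\bar F_2,\qquad\bar G_2:=\frac{1-\bar\varepsilon}{\bar\varepsilon}\bar F_1\qquad\text{for }y\ge y_1.$$

For large $y_1$ these are survival functions. The pairs $(F_1,G_1)$ and $(F_2,G_2)$ give the same $S$, namely $(1-\bar\varepsilon)\bar F_1+\bar\varepsilon$ for $y<y_1$ and $(1-\bar\varepsilon)(\bar F_1+\bar F_2)$ for $y\ge y_1$. We now check that both models belong to $\mathcal P(g)$, choosing first $y_1$ and then $\tau$.

In both models, $\psi(y;\cdot)$ is either constant or equal to $(1-\bar\varepsilon)\bar F_1(y';\cdot)$ for some $y'\ge y_1$. If $g=0$, it does not depend on $x$, and ($\mathcal G$) holds. Otherwise take $a'$ with $2g/\pi<a'<a$. By Lemma 5, the bounds in ($\mathcal G$) hold for all derivatives beyond an order that does not depend on $y_1$. By the last claim of that lemma, the finitely many remaining bounds hold once $y_1$ is large enough. We fix such a $y_1$.

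The first model has $\theta=\theta_*$ and $\ell\equiv1$, and it satisfies ($\mathcal R$) and ($\mathcal H$) by (4). The second has

$$\theta=(1+\tau)\theta_*,\qquad\ln\ell(t;x)=-\tau\min\{\theta_*(x)\ln t,\ \ln y_1\}.$$

As a function of $\ln t$, the last expression is Lipschitz with constant $\tau e^g$, and it is constant for $t\ge y_1$. So ($\mathcal R$) holds if $\tau e^g\le B(y_1)$. For $t\ge1$, it is bounded by $\tau\ln y_1$ in absolute value. It depends on $x$ only through the first coordinate, in which it is Lipschitz with constant $\tau g\ln y_1$. By (4), ($\mathcal H$) holds for small $\tau$.

Both models have $\|\nabla\ln\theta\|=g$, and their coefficients differ by $\tau\theta_*\ge\tau$. Hence $\mathfrak R_n(g)\ge\tau/2$ for every $n$. □

### Proof of Theorem 3

The estimators are bounded by $\theta_{\max}$, so the complement of $E_n$ contributes $O(1/n)=o(B(L))$ to their risk. The upper bound in (i) thus follows from Lemma 4 and Theorem 1(ii). In the setting of (ii), we have $1/L=o(B(L))$. Lemma 4 and Theorem 1(i) then give $\limsup\mathfrak R_n(g)/B(L)\le\kappa^\rho$ for every $\kappa\in(0,1/2)$. Letting $\kappa\uparrow1/2$ gives the bound $2^{|\rho|}$.

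For the lower bounds we use the two-point method (Tsybakov 2009, Chap. 2). Take $f\equiv1$, $\varepsilon\equiv\bar\varepsilon$, $\bar G(y;x)=1/(1+y)$, and $\theta_*$ as in the previous proof. For a sequence $t_n\to\infty$, put $\beta_n:=B(t_n)$ and define $F_\pm$ by

$$V_\pm(t;x):=t^{\theta_*(x)-\beta_n}\max\{1,t/t_n\}^{\pm\beta_n}.$$

Then $\theta_+=\theta_*$, $\theta_-=\theta_*-2\beta_n$ and $\ell_\pm(t;x)=\min\{t,t_n\}^{\mp\beta_n}$. Assumption ($\mathcal R$) holds because $\beta_n\le B(t)$ for $t\le t_n$ and $\ell_\pm$ is constant beyond $t_n$. Also $\|\nabla\ln\theta_\pm\|\ge g$. By (4), both models belong to $\mathcal P(g)$ for large $n$. If $\mathrm{TV}_n$ is the total variation distance between the two laws of the sample, then every estimator satisfies

$$\max_\pm\mathbb E_\pm|\widehat\theta-\theta_\pm(x_0)|\ge\beta_n(1-\mathrm{TV}_n). \tag{19}$$

First take $t_n=L+\sqrt L$. Since $V_+=V_-$ on $t\le t_n$, we have $\mathrm{TV}_n\le ne^{-t_n}\to0$. As $\beta_n\sim B(L)$, (19) gives the lower bound in (i).

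Now let $\bar\varepsilon>0$ and take $t_n=L/2+\sqrt L$. The conditional density of $Y$ is at least $\bar\varepsilon(1+y)^{-2}$ in both models. The densities of $F_\pm$ agree below $V_\pm(t_n;x)$, and at $y=V_\pm(t;x)$, $t>t_n$, they equal $te^{-t}/(\theta_\pm V_\pm)$. For such $t$ we have $1\le V_\pm\le t^{\theta_{\max}}$. The $\chi^2$-divergence between the two laws of one observation is therefore at most

$$\frac1{\bar\varepsilon}\sup_x\sum_\pm\int_{t_n}^\infty\frac{te^{-2t}(1+V_\pm(t;x))^2}{\theta_\pm(x)V_\pm(t;x)}\,dt\le C\int_{t_n}^\infty t^{1+\theta_{\max}}e^{-2t}\,dt=o(1/n).$$

The divergence between the two laws of the sample is thus at most $(1+o(1/n))^n-1\to0$, and so $\mathrm{TV}_n\to0$. As $\beta_n\sim2^{|\rho|}B(L)$, (19) completes the proof of (ii). □
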